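\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\bW}{\mathbf W}

\begin{document}
\title{Multilevel First-order Newton-type Estimator and the Minimax Rate of Multi-round Distributed Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many machines each round of communication can support in distributed quantile regression. There are $L$ machines, each with $n$ observations in dimension $p$, and a message has the length of a $p$-vector. For every fixed number of rounds $K$, we show that the minimax error is, up to logarithmic factors,
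\[
\sqrt{p/N}+(p/n)^{2^{K-1}}+\{p^2/(nN)\}^{1/3}(p/n)^{2^{K-3}},\qquad N=nL.
\]
The upper bound allows any polynomial number of machines. The lower bound covers arbitrary protocols with up to nearly $p^{1/K}$ machines. In this range, $K$ rounds attain the pooled rate with $(n/p)^{\alpha_K}$ machines and no more, where $\alpha_K=1,3,7,13,25,49,\dots$. Vector messages thus reproduce the quadratic convergence of Newton's method for three rounds and fall behind it from the fourth. The upper bound uses a multilevel version of the First-Order Newton-type Estimator (FONE) of Chen, Liu and Zhang, which applies the inverse Hessian with a bias far below $p/n$. It also estimates the vector $\Sigma^{-1}w$ needed for inference at the rate $(p/N)^{1/3}$, in place of the local rate $(p/n)^{1/3}$.
\end{abstract}

\section{Introduction}

When a dataset is spread over many machines, an estimation procedure pays for every round of communication and for the length of every message. Averaging local estimators needs one round and one vector per machine, but its bias limits the number of machines. Multi-round procedures were introduced to lift this limit. This paper studies how far a given number of rounds can lift it when the loss is not differentiable.

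We consider the quantile regression model
\[
Y=X'\theta^*+\epsilon,\qquad \pr(\epsilon\le0\mid X)=\tau,\qquad \theta^*\in\mathbb R^p,
\]
with diverging $p$. Write $\xi=(Y,X)$, and let $\rho_X$ be the conditional density of $\epsilon$. The subgradient of the quantile loss and the population Hessian are
\[
g(\theta,\xi)=X(I\{Y\le X'\theta\}-\tau),\qquad \Sigma=\E[XX'\rho_X(0)].
\]
A total of $N=nL$ i.i.d.\ observations are divided evenly among $L$ machines. The pooled data allow the rate $\sqrt{p/N}$.

Chen, Liu and Zhang \cite{fone} showed that divide-and-conquer SGD needs $L=O(\sqrt{N/p})$, that is $L=O(n/p)$, to attain this rate; see \cite{vcc} for averaged regression quantiles. They proposed the distributed FONE, in which one machine approximates a Newton step from subgradients and only vectors are transmitted. For quantile regression, however, their Theorem 3.5 contains a term larger than $p/n$ for every number of rounds. With an even partition, their guarantee of the pooled rate therefore remains within $L\le n/p$. This suggests two questions.
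\begin{enumerate}
\item \textbf{The value of a round.} With $K$ rounds of vector messages, what is the smallest possible error, and how many machines are compatible with the pooled rate?
\item \textbf{The local inverse Hessian.} FONE estimates $\Sigma^{-1}w$ at the rate $(p\log n/n)^{1/3}$. Can one average of local vectors replace $n$ by $N$ in this rate?
\end{enumerate}

The closest results on the first question are upper bounds. Tan, Battey and Zhou \cite{tbz} smooth the surrogate loss of \cite{jly,dane}. Their method sends vectors and gains a factor $(p/n)^{1/3}$ per round, so it supports $(n/p)^{2K/3+O(1)}$ machines. The earlier method of \cite{memory} squares the error in each round, but it aggregates $p\times p$ matrices. Repeated squaring of the local error $\sqrt{p/n}$ corresponds to $(n/p)^{2^K-1}$ machines. Recent work shortens the messages under sparsity \cite{chang} or sends summaries of groups of observations \cite{liwang}.

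Lower bounds for statistical protocols usually count bits and not rounds \cite{zdjw,bgmnw}. Separations between non-interactive and interactive protocols are known in other problems \cite{df,acst}. Arjevani and Shamir \cite{as} bound the number of rounds for adversarial local objectives, under a span condition on the algorithm which they remove only for one round. We know of no published multi-round lower bound for quantile regression with i.i.d.\ data.

We answer the first question by matching upper and lower bounds (Theorems \ref{th:upper} and \ref{th:lower}). In the range of the lower bound, the number of machines that $K$ rounds support is $(n/p)^{\alpha_K}$ up to logarithmic factors, where
\begin{equation}\label{eq:alpha}
\alpha_K=\min\{2^K-1,\ 3\cdot2^{K-2}+1\}.
\end{equation}
This exponent is exponential in $K$, whereas that of \cite{tbz} is linear. It equals Newton's exponent $2^K-1$ for $K\le3$ and is strictly smaller for $K\ge4$. The answer to the second question is yes (Theorem \ref{th:inf}).

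Section \ref{sec:method} introduces the estimators. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:inf} treats inference. Section \ref{sec:conc} concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Var(V)=\E\|V-\E V\|^2$. Throughout,
\[
\ell=\log N,\qquad \gamma=\frac pn,\qquad s=\sqrt{\frac pN},\qquad \nu=(\gamma s^2)^{1/3},\qquad x_k=\gamma^{2^{k-1}},
\]
so that $x_{k+1}=x_k^2$. The rate in the abstract is $e_K$, where
\begin{equation}\label{eq:rate}
e_k=s+x_k+\nu x_{k-2}.
\end{equation}
Constants $c,C$ depend only on $K$, $\tau$, and the constants $C_0,\beta$ introduced below. We write $a\lesssim b$ if $a\le C\ell^Cb$, and $a\asymp b$ if also $b\lesssim a$.

\section{Methodology}\label{sec:method}

\subsection{Multilevel FONE of $\Sigma^{-1}a$}

FONE is built on the recursion $z_t=z_{t-1}-\eta(\Sigma z_{t-1}-a)$, whose limit is $\Sigma^{-1}a$. Suppose that $\Sigma$ is replaced at each step by an estimate from a fresh mini-batch. Then the mean of $z_t$ follows the recursion for the mean of that estimate, as in \cite{abh}, and the usual inversion bias \cite{dm} does not arise. For a point $\theta$ and a mini-batch $B_t$ of size $m$, we use the kernel matrix of Powell \cite{powell},
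\[
\widehat\Sigma_{t,h}=\frac1{2hm}\sum_{i\in B_t}X_iX_i'\,I\{|Y_i-X_i'\theta|\le h\}.
\]
Its bias is of order $h$. If $h\ll p/n$, far fewer than $p$ local observations fall in the window. Every step can then multiply the variance by $p/(mh)$, so a single small bandwidth cannot be used.

Instead, we take bandwidths $h_r=2^{-r}h_0$ for $0\le r\le J$, and set
\[
\widehat\Delta_{t,0}=\widehat\Sigma_{t,h_0},\qquad \widehat\Delta_{t,r}=\widehat\Sigma_{t,h_r}-\widehat\Sigma_{t,h_{r-1}}\quad(1\le r\le J).
\]
The recursion with bandwidth $h_J$ expands into products of these increments. Algorithm \ref{alg:inv} keeps only the products whose levels add up to at most $J$. The discarded products have small means and carry the large variances. Telescoping and truncation by total level are ideas from multilevel and multi-index Monte Carlo \cite{giles,hnt}.

\begin{algorithm}[ht]
\caption{Multilevel FONE of $\Sigma^{-1}a$}\label{alg:inv}
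\textbf{Input:} a block of at least $cn$ observations, vectors $\theta$ and $a$, a resolution $\varepsilon\in[1/N,1]$, a small constant step-size $\eta$, and $T=\lceil C\ell\rceil$ with $C$ large.
\begin{algorithmic}[1]
\STATE Let $J\ge0$ be the smallest integer with $2^J\varepsilon\ge\gamma\ell^5$, and set $h_0=2^J\varepsilon$.
\STATE Form $T$ disjoint mini-batches of the largest possible equal size. Set $z_0^{(0)}=\dots=z_0^{(J)}=0$.
\STATE For $t=1,\dots,T$ and $r=0,\dots,J$, compute
\[
z_t^{(r)}=z_{t-1}^{(r)}-\eta\Big(\sum_{r'=0}^r\widehat\Delta_{t,r'}z_{t-1}^{(r-r')}-I\{r=0\}\,a\Big).
\]
\STATE \textbf{Output:} $\cN a=\sum_{r=0}^Jz_T^{(r)}$.
\end{algorithmic}
\end{algorithm}

The output is linear in $a$, so it defines a random matrix $\cN=\cN(\theta,\varepsilon)$. No matrix needs to be formed. The algorithm stores $O(\ell)$ vectors and takes $O(np\ell)$ operations.

\subsection{Distributed multilevel FONE for estimating $\theta^*$}

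In Algorithm \ref{alg:dist}, every machine takes an approximate Newton step and the center averages the steps, as in \cite{dane}. A machine does not wait for the current global subgradient, since this would cost another round. It uses the previous global subgradient as a control variate, as in SVRG \cite{svrg} and FONE. The resolutions are
\[
\varepsilon_1=\sqrt\gamma,\qquad \varepsilon_k=e_{k-1}+\nu\,\delta_k^{1/3}e_{k-1}^{-2/3}\quad(k\ge2),
\]
where $\delta_2=1$ and $\delta_k=e_{k-2}$ for $k\ge3$.

\begin{algorithm}[ht]
\caption{Distributed multilevel FONE}\label{alg:dist}
Each machine splits its data into $2K+1$ equal blocks. In each round, machine $j$ uses one fresh block for its average subgradient $g_j(\cdot)$ and another for $\cN_j$.
\begin{algorithmic}[1]
\STATE Machine $j$ computes $\tilde\theta_j$ from its first block, by SGD with step-sizes $c_0/i$ projected on the unit ball. It sends $\tilde\theta_j-\cN_j(\tilde\theta_j,\varepsilon_1)g_j(\tilde\theta_j)$.
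\STATE The center projects the average of these vectors on the unit ball to obtain $\hat\theta_1$.
\FOR{$k=2,\dots,K$}
\STATE The center broadcasts $\hat\theta_{k-1}$, and also $a_{k-2}$ if $k\ge3$.
\STATE Machine $j$ sets $v_j=g_j(\hat\theta_1)$ if $k=2$, and $v_j=g_j(\hat\theta_{k-1})-g_j(\hat\theta_{k-2})+a_{k-2}$ otherwise.
\STATE Machine $j$ sends $g_j(\hat\theta_{k-1})$ and $\cN_j(\hat\theta_{k-1},\varepsilon_k)v_j$.
\STATE The center sets $a_{k-1}=L^{-1}\sum_jg_j(\hat\theta_{k-1})$, and projects $\hat\theta_{k-1}-L^{-1}\sum_j\cN_jv_j$ on the unit ball to obtain $\hat\theta_k$.
\ENDFOR
\STATE \textbf{Output:} $\hat\theta_K$.
\end{algorithmic}
\end{algorithm}

Every coordinate sent to the center is clipped to $[-N^2,N^2]$ and rounded to a multiple of $N^{-2}$. A message thus has $O(p\ell)$ bits.

\section{Theoretical Results}\label{sec:theory}

The number of rounds $K\ge1$ is fixed. We use two conditions.

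\medskip\noindent\texttt{(A1).} We have $\ell^3\le p\le n/\ell^8$, and $N$ exceeds a sufficiently large constant.

\medskip\noindent\texttt{(A2).} The first coordinate of $X$ is $1$, and $\sup_{\|v\|=1}\E\exp(|v'X|/C_0)\le2$. The density $\rho_X$ is bounded by $C_0$ and is $C_0$-Lipschitz. Moreover, $\lambda_{\min}(\Sigma)\ge1/C_0$ and $\|\theta^*\|\le1$.

\medskip
Condition \texttt{(A2)} is Condition (A2-QR) of \cite{fone} together with a bound on $\theta^*$, which is needed when messages are finite. Let $\mathcal P$ be the class of distributions satisfying \texttt{(A2)}, where $C_0$ is sufficiently large in terms of $\tau$. The tuning constants of the algorithms may depend on $C_0$ and $K$.

\subsection{Theory for multilevel FONE}\label{sec:upper}

\begin{proposition}[bias and variance of the local inverse]\label{prop:inv}
Assume \texttt{(A1)} and \texttt{(A2)}. For fixed $\theta,a\in\mathbb R^p$ and $\varepsilon\in[1/N,1]$,
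\[
\|\E\cN-\Sigma^{-1}\|\le C\ell^3(\varepsilon+\|\theta-\theta^*\|),\qquad \Var(\cN a)\le C\ell^6\frac p{n\varepsilon}\|a\|^2.
\]
\end{proposition}

Up to logarithms, these are the usual bias and variance bounds for a kernel estimate of $\Sigma a$ with bandwidth $\varepsilon$. The proposition shows that inversion costs nothing more, even when $n\varepsilon\ll p$ and the local kernel matrix is singular.

\begin{theorem}[upper bound]\label{th:upper}
Assume \texttt{(A1)} and \texttt{(A2)}. With probability at least $0.9$, the output of Algorithm \ref{alg:dist} satisfies
\[
\|\hat\theta_K-\theta^*\|\lesssim e_K=\sqrt{\frac pN}+\Big(\frac pn\Big)^{2^{K-1}}+\Big(\frac{p^2}{nN}\Big)^{1/3}\Big(\frac pn\Big)^{2^{K-3}}.
\]
\end{theorem}

The first term is the pooled rate, and the second is the error of $K$ exact Newton steps. The third satisfies
\begin{equation}\label{eq:third}
\nu x_{K-2}=s^{2/3}(\gamma x_{K-2}^3)^{1/3}\le s+\gamma x_{K-2}^3.
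\end{equation}
For $K\le3$ we have $\gamma\le x_{K-2}$, so the third term is at most $s+x_K$. For $K\ge4$ it can dominate. We next show that it cannot be removed.

\subsection{Lower bound for arbitrary protocols}\label{sec:lower}

In a \emph{$(K,B)$-protocol}, the first machine is the center. In each of $K$ rounds it broadcasts a message of any length, computed from its own data and everything it has received. Every other machine then replies with $B$ bits, computed from its own data and the broadcasts so far. Finally, the center outputs $\hat\theta$. Shared randomness, reuse of data and unlimited computation are allowed. An iteration of the distributed FONE, or of the method of \cite{tbz}, counts as one round.

\begin{theorem}[lower bound]\label{th:lower}
Assume \texttt{(A1)} and fix $\beta\ge2$. Suppose that $B\le p\ell^\beta$ and $2\le L\le p^{1/K}\ell^{-\beta-2}$. For every $(K,B)$-protocol there is a distribution in $\mathcal P$ under which
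\[
\pr\big(\|\hat\theta-\theta^*\|\ge c\ell^{-C}e_K\big)\ge1/2.
\]
Apart from the intercept, the covariates of this distribution are standard normal.
\end{theorem}

In this range, the two theorems identify $e_K$ as the minimax rate up to logarithmic factors. Its ratio to the pooled rate is
\[
\frac{e_K}s=1+\big(L\gamma^{2^K-1}\big)^{1/2}+\big(L\gamma^{3\cdot2^{K-2}+1}\big)^{1/6},
\]
which gives the exponent \eqref{eq:alpha}. For example, take $n=p^{1.01}$, $L=(n/p)^{14}$ and $K=4$. The pooled rate is $\gamma^{15/2}$ and Newton's term is $\gamma^8$, but the minimax rate is $\gamma^{22/3}$.

We describe the proof informally. The parameter has blocks $b_0u_0,\dots,b_Ku_K$, with unknown unit vectors $u_k$ and with $b_k\asymp x_k$. For $k\ge1$, the vector $u_k$ affects the data only through a narrow oscillation of the conditional density, which cannot be located without knowing $u_{k-1}$. Each round therefore uncovers one block, and this gives the second term.

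For the third term we widen the last oscillation, which enlarges $b_K$. A machine can now obtain a little information on $u_K$ by first guessing $u_{K-1}$ from its own data. An oscillation of width $h$ has squared signal-to-noise ratio $h^3/\gamma$ per coordinate, and the ratios for the last two oscillations multiply. Hence $u_K$ stays hidden as long as $Lh_{K-1}^3h_K^3\ll\gamma^2$, that is, $h_{K-1}h_K\ll\nu$. Then $b_K$ can be as large as $\nu x_{K-2}$.

Revealing one link per round is the pattern of pointer chasing \cite{nw}. Hiding a perturbation at high frequencies is familiar from deconvolution \cite{fan}. Proposition \ref{prop:round} connects the two: it bounds the information in a round of arbitrary messages by the information available to a single machine.

\begin{remark}\label{rem:range}
Theorem \ref{th:lower} reaches the threshold $(n/p)^{\alpha_K}$ only when this threshold is below about $p^{1/K}$. It thus concerns local samples that exceed the dimension by a small power. Some limit on $L$ is to be expected, because a very large number of machines could simply forward one observation each. We do not claim that $p^{1/K}$ is the sharp limit.
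\end{remark}

\section{Inference: estimating $\Sigma^{-1}w$ at the full-sample rate}\label{sec:inf}

For a unit vector $w$, the limiting variance of the pooled estimator of $w'\theta^*$ is $\tau(1-\tau)\E(X'\Sigma^{-1}w)^2$. Given an estimate $\hat\theta$, let each machine run Algorithm \ref{alg:inv} on a fresh block, and set
\[
\widehat{\Sigma^{-1}w}=\frac1L\sum_{j=1}^L\cN_j\big(\hat\theta,(p/N)^{1/3}\big)w.
\]

\begin{theorem}[estimating $\Sigma^{-1}w$ in one round]\label{th:inf}
Assume \texttt{(A1)} and \texttt{(A2)}. Conditionally on $\hat\theta$,
\[
\big(\E\|\widehat{\Sigma^{-1}w}-\Sigma^{-1}w\|^2\big)^{1/2}\le C\ell^3\big\{(p/N)^{1/3}+\|\hat\theta-\theta^*\|\big\}.
\]
\end{theorem}

Up to logarithms, this is the rate that Theorem 4.2 of \cite{fone} gives for one machine holding all $N$ observations. The variance can then be estimated by averaging $\tau(1-\tau)(X_i'\widehat{\Sigma^{-1}w})^2$ over further fresh blocks. This costs one scalar per machine and adds a relative error $O_\pr(N^{-1/2})$.

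\section{Conclusions}\label{sec:conc}

With vector messages, the minimax error of $K$-round quantile regression has three terms: the pooled rate, the error of Newton's method, and a term that first matters in the fourth round. A multilevel FONE attains this rate without forming a matrix. Our bounds match only up to logarithmic factors, whose exponents grow with $K$, and we have not examined finite-sample performance. The minimax rate beyond the range of Theorem \ref{th:lower} is not determined here.

\appendix

\section{Consequences of the Conditions}\label{app:cond}

By \texttt{(A2)}, $\E|v'X|^4\le C\|v\|^4$ and $\E\|X\|^4\le Cp^2$. Let $G(\theta)=\E g(\theta,\xi)$. Its Jacobian is $\Sigma(\theta)=\E[XX'\rho_X(X'(\theta-\theta^*))]$, which satisfies $0\preceq\Sigma(\theta)\preceq CI$ and $\|\Sigma(\theta)-\Sigma\|\le C\|\theta-\theta^*\|$. Since $G(\theta^*)=0$,
\begin{equation}\label{eq:G}
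\|G(\theta)\|\le C\|\theta-\theta^*\|,\qquad \|G(\theta)-\Sigma(\theta-\theta^*)\|\le C\|\theta-\theta^*\|^2.
\end{equation}
Conditioning on $X$ and using the bound on $\rho_X$ gives
\begin{equation}\label{eq:g}
\E\|g(\theta,\xi)\|^2\le Cp,\qquad \E\|g(\theta_1,\xi)-g(\theta_2,\xi)\|^2\le Cp\|\theta_1-\theta_2\|.
\end{equation}
In the same way, $\Sigma_h=\E\widehat\Sigma_{t,h}$ satisfies, for all $v\in\mathbb C^p$,
\begin{equation}\label{eq:H}
0\preceq\Sigma_h\preceq CI,\qquad \|\Sigma_h-\Sigma(\theta)\|\le Ch,\qquad \Var(\widehat\Sigma_{t,h}v)\le\frac{Cp}{mh}\|v\|^2.
\end{equation}

For a unit vector $v$, the function $t\mapsto v'G(\theta^*+tv)$ is nondecreasing, and it is at least $t/(2C_0)$ for $0\le t\le c$. Hence $(\theta-\theta^*)'G(\theta)\ge c_1\|\theta-\theta^*\|^2$ on the unit ball for a constant $c_1>0$. Take $c_0=1/c_1$. The mean squared error $\mathsf e_i\le4$ of projected SGD then satisfies $\mathsf e_i\le(1-2/i)\mathsf e_{i-1}+Cp/i^2$. By induction $\mathsf e_i\le Cp/i$, so that
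\begin{equation}\label{eq:pilot}
\E\|\tilde\theta_j-\theta^*\|^2\le C\gamma.
\end{equation}

\section{Proofs for Results of Multilevel FONE in Sections \ref{sec:upper} and \ref{sec:inf}}

\subsection{Proof of Proposition \ref{prop:inv}}

Let $\|a\|=1$. Choose $\eta\le1$ so that $\|I-\eta\Sigma\|\le1-c$ and $\|I-\eta\Sigma_h\|\le1$ for all $h$. For $\zeta\in\mathbb C$, define
\[
S_t(\zeta)=\sum_{r=0}^J\zeta^r\widehat\Delta_{t,r},\qquad z_t(\zeta)=z_{t-1}(\zeta)-\eta\{S_t(\zeta)z_{t-1}(\zeta)-a\},\qquad z_0(\zeta)=0.
\]
For $r\le J$, the vector $z_t^{(r)}$ is the coefficient of $\zeta^r$ in the polynomial $z_t(\zeta)$. We bound its mean on the circle $|\zeta|=2$ and its variance on the circle $|\zeta|=2^{-1/2}$.

\emph{The mean.} Put $S(\zeta)=\E S_t(\zeta)$. We have $J\le C\ell$, and $h_0\le2\gamma\ell^5$ whenever $J\ge1$. By \eqref{eq:H} and \texttt{(A1)}, for $|\zeta|\le2$,
\[
\|S(\zeta)-S(0)\|\le\sum_{r=1}^J2^rCh_{r-1}\le CJh_0\le1/T.
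\]
As $S(0)=\Sigma_{h_0}$, it follows that $\|I-\eta S(\zeta)\|\le1+1/T$. By independence of the mini-batches,
\[
\bar z_t(\zeta):=\E z_t(\zeta)=\eta\sum_{i<t}\{I-\eta S(\zeta)\}^ia.
\]
Hence $\|\bar z_t(\zeta)\|\le CT$ for $t\le T$. Telescoping the differences of matrix powers gives $\|\bar z_T(\zeta)-\bar z_T(0)\|\le CT^2Jh_0$. By Cauchy's estimate on $|\zeta|=2$, the coefficient of $\zeta^r$ in $\bar z_T$ has norm at most $CT^2Jh_02^{-r}$ for $r\ge1$. Summing over $r>J$,
\[
\|\E\cN a-\bar z_T(1)\|\le CT^2J\varepsilon.
\]
Next, $S(1)=\Sigma_\varepsilon$ and $\|\Sigma_\varepsilon-\Sigma\|\le C(\varepsilon+\|\theta-\theta^*\|)$. Thus $\bar z_T(1)$ is within $CT^2(\varepsilon+\|\theta-\theta^*\|)$ of $\eta\sum_{i<T}(I-\eta\Sigma)^ia$. The last vector is within $C(1-c)^T\le1/N\le\varepsilon$ of $\Sigma^{-1}a$. This proves the first bound.

\emph{The variance.} Let $|\zeta|=2^{-1/2}$. By \eqref{eq:H} and Minkowski's inequality, for $v\in\mathbb C^p$,
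\[
\Var(S_t(\zeta)v)\le\Big(C\sum_{r=0}^J2^{-r/2}\sqrt{\frac p{mh_r}}\Big)^2\|v\|^2\le\vartheta\|v\|^2,\qquad \vartheta=\frac{C\ell^3\gamma}{h_0}.
\]
Here $\vartheta\le1/T$, because $h_0\ge\gamma\ell^5$. Since $S_t$ is independent of $z_{t-1}$, the variance $V_t=\Var(z_t(\zeta))$ satisfies
\[
V_t\le(1+1/T)^2V_{t-1}+\vartheta(V_{t-1}+CT^2).
\]
Therefore $V_T\le CT^3\vartheta$. Parseval's identity on the circle gives $\sum_{r\le J}2^{-r}\Var(z_T^{(r)})\le CT^3\vartheta$. By the Cauchy--Schwarz inequality,
\[
\Var(\cN a)\le2^{J+1}CT^3\vartheta\le C\ell^6\gamma/\varepsilon.
\]
This proves the second bound. \qed

\subsection{Proof of Theorem \ref{th:upper}}

All resolutions lie in $[1/N,1]$, because $e_k\ge s$ and $\nu s^{-2/3}=\gamma^{1/3}$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
\|\hat\theta_k-\theta^*\|\lesssim e_k,\qquad\text{and, if }k\ge2,\qquad \|a_{k-1}-G(\hat\theta_{k-1})\|\lesssim s.
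\end{equation}
In each round we condition on the past, assume \eqref{eq:ind} for the earlier rounds, and bound second moments. Markov's inequality then gives \eqref{eq:ind} with failure probability at most $1/(20K)$. The second part of \eqref{eq:ind} is immediate from \eqref{eq:g}. Projection does not increase the error. The messages have second moments $\lesssim N$, so clipping occurs on some machine with probability $o(1)$. Rounding changes each average by less than $s$.

\emph{The first round.} Given $\tilde\theta_j$, the matrix $\cN_j$ and the vector $g_j(\tilde\theta_j)$ are independent. By \eqref{eq:G} and Proposition \ref{prop:inv},
\[
\|\tilde\theta_j-\theta^*-\E[\cN_j\mid\tilde\theta_j]G(\tilde\theta_j)\|\lesssim\|\tilde\theta_j-\theta^*\|^2+\sqrt\gamma\,\|\tilde\theta_j-\theta^*\|.
\]
By \eqref{eq:pilot}, each message has bias $\lesssim\gamma$. Also $\E\|\cN_jg_j(\tilde\theta_j)\|^2\lesssim\E\|g_j(\tilde\theta_j)\|^2\le C\gamma$, so each message has variance $\lesssim\gamma$. The average of $L$ independent messages has root mean squared error $\lesssim\gamma+s\le e_1$.

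\emph{Round $k\ge2$.} Write $e=e_{k-1}$ and $\varepsilon=\varepsilon_k$. The sequence $(e_k)$ is decreasing, so \eqref{eq:G}, \eqref{eq:g} and the induction hypothesis give
\[
\|\E v_j-G(\hat\theta_{k-1})\|\lesssim s,\qquad \|\E v_j\|\lesssim e,\qquad \Var(v_j)\lesssim\gamma\delta_k.
\]
As $\cN_j$ and $v_j$ are independent, Proposition \ref{prop:inv} yields
\[
\|\hat\theta_{k-1}-\theta^*-\E\cN_jv_j\|\lesssim e^2+s+\varepsilon e,\qquad \Var(\cN_jv_j)\lesssim\gamma+\frac\gamma\varepsilon(\gamma\delta_k+e^2).
\]
We average over the machines and use $e^2\le\varepsilon$ and $\gamma^2/L=\nu^3$. The root mean squared error of the update is
\begin{equation}\label{eq:rec}
\lesssim e^2+s+\varepsilon e+\sqrt{\nu^3\delta_k/\varepsilon}\ \lesssim\ e_{k-1}^2+s+\nu(\delta_ke_{k-1})^{1/3}.
\end{equation}

It remains to bound \eqref{eq:rec} by $Ce_k$. For $k=2$, \eqref{eq:third} gives $e_1\le2(s+\gamma)$, so \eqref{eq:rec} is at most $C\{s+\gamma^2+(\gamma^2s^2)^{1/3}\}\le C(s+\gamma^2)$. Now let $k\ge3$. By Young's inequality and $\nu\le s^{2/3}$, for every $i$,
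\[
\nu x_{i-2}\le x_{i-2}^4+\nu^{4/3}\le x_i+s^{8/9}.
\]
Hence $e_i\le2(x_i+s^{8/9})$. It follows that $e_{k-1}^2\le C(x_k+s)$, and
\[
e_{k-2}e_{k-1}\le C(x_{k-2}^3+s^{8/9}x_{k-2}+s^{16/9})\le C(x_{k-2}^3+s^{4/3}).
\]
The last term of \eqref{eq:rec} is therefore at most $C(\nu x_{k-2}+s^{10/9})\le Ce_k$. \qed

\subsection{Proof of Theorem \ref{th:inf}}

By Proposition \ref{prop:inv}, the average has bias at most $C\ell^3(\varepsilon+\|\hat\theta-\theta^*\|)$ and variance at most $C\ell^6p/(N\varepsilon)$. Substitute $\varepsilon=(p/N)^{1/3}$. \qed

\section{Proof of the Lower Bound in Section \ref{sec:lower}}

Let $d=\lfloor(p-1)/(K+1)\rfloor$. We may assume $B\ge d$. The covariates other than the intercept are standard normal, and they contain $K+1$ disjoint blocks $W_0,\dots,W_K\in\mathbb R^d$. Let $u_0,\dots,u_K$ be independent and uniform on the unit sphere of $\mathbb R^d$. We write $\pi$ for the prior of any subset of these vectors, and put $u=(u_0,\dots,u_K)$ and $Z_k=W_k'u_k$. Since we bound the error probability under this prior, we may take the protocol to be deterministic.

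\subsection{The information in one round}

In this subsection the response is arbitrary. It has conditional density $q(y\mid Z_0,\dots,Z_K)$ with respect to a fixed probability measure $\mu$, where
\begin{equation}\label{eq:q}
1/2\le q\le3/2,\qquad 2n\,\E\int(q-1)^2d\mu\le d.
\end{equation}
Let $D_j$ be the data of machine $j$, and let $\Pi_k$ be the replies in the first $k$ rounds. The broadcast in round $k$ is a function of $(D_1,\Pi_{k-1})$. Define the mutual informations
\[
\kappa_k=I(u_{\ge k};\Pi_k\mid u_{<k},D_1),\qquad \iota_k=I(u_{\ge k};D_1,D_2\mid u_{<k-1}).
\]
Note that $\kappa_0=0$. The vector $u_{k-1}$ is given in $\kappa_k$, but not in $\iota_k$.

\begin{proposition}\label{prop:round}
Under \texttt{(A1)} and \eqref{eq:q}, for $1\le k\le K$,
\[
1+\kappa_k\le M(1+\kappa_{k-1}+\iota_k),\qquad M=CLB\ell/d.
\]
\end{proposition}

\begin{proof}
Put $v=u_{\ge k}$. Write the data of a machine as $D=(U,\bW)$. Here $\bW=(\bW_k,\dots,\bW_K)$ consists of the $n\times d$ design matrices of the blocks $k,\dots,K$, and $U$ is everything else. Let $\bW v=(\bW_au_a)_{a\ge k}$, and let $\mathbb G$ be the standard Gaussian law of $\bW$.

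Let $P_u$ be the law of $D$ given $u$, and let $R_u$ be the product of its marginals on $U$ and $\bW$. Since the $u_a$ are unit vectors, $R_u$ does not depend on $v$. For fixed $u$, the ratio $\Lambda=dP_u/dR_u$ is a function of $(U,\bW v)$. It is a product of $n$ factors $q/\bar q$, where $\bar q$ is the average of $q$ over $Z_{\ge k}$. By \eqref{eq:q},
\begin{equation}\label{eq:Lambda}
\Lambda\le3^n,\qquad \E_{R_u}[\Lambda\mid U]=1,\qquad \E_{R_u}\Lambda^2\le e^d.
\end{equation}

\emph{Step 1: reduction to one machine.} Given $D_1$, a value of $\Pi_k$ occurs exactly when $D_j\in\cE_j$ for all $j\ge2$. Here $\cE_j$ is the set of datasets for which machine $j$ answers the corresponding broadcasts with the corresponding replies. The realized set $\cE_j$ is a function of $(D_1,\Pi_{k-1},D_j)$. Given $(u,D_1)$, the transcript has probability $\prod_jP_u(\cE_j)$. The product $\prod_jR_u(\cE_j)$ is another distribution on transcripts, and it does not involve $v$. Therefore
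\begin{equation}\label{eq:sum}
\kappa_k\le\sum_{j=2}^L\E\log\lambda_j,\qquad \lambda_j=P_u(\cE_j)/R_u(\cE_j)\le3^n.
\end{equation}
We fix $j$ and drop it from $D_j$, $\cE_j$ and $\lambda_j$.

\emph{Step 2: a test function that does not involve $u_{<k}$.} Let $\cE_U$ be the section of $\cE$ at $U$. With $0/0=0$, define
\[
\omega_{\cE,v}(D)=\frac{\mathbb G(\cE_U\mid\bW v)}{\mathbb G(\cE_U)},\qquad \varphi_{\cE,v}=\min\{\log(1+\omega_{\cE,v}),\,2n\}.
\]
For fixed $(\cE,v,U)$, the function $e^{\varphi_{\cE,v}}$ depends only on $\bW v$ and has $\mathbb G$-mean at most $2$. Given $(u,D_1,\Pi_k)$, the law of $D$ is $P_u(\cdot\mid\cE)$. Conditioning first on $(U,\bW v)$ and then on $U$, we get
\[
\E\Big[\frac\lambda{\omega_{\cE,v}(D)}\,\Big|\,u,D_1,\Pi_k\Big]=\frac{\E_{R_u}[I_\cE\Lambda/\omega_{\cE,v}]}{R_u(\cE)}\le\frac{\E_{R_u}[\mathbb G(\cE_U)\Lambda]}{R_u(\cE)}=1.
\]
Since $\log\lambda\le2n$, we have $\log\lambda\le\varphi_{\cE,v}+\lambda/\omega_{\cE,v}$. Hence
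\begin{equation}\label{eq:test}
\E\log\lambda\le1+\E\varphi_{\cE,v}(D).
\end{equation}

\emph{Step 3: what the machine knows.} Let $\mathcal V=(u_{<k-1},D_1,\Pi_{k-1},D)$. Let $Q$ be the posterior of $v$ given $\mathcal V$, and put $\Delta=\KL(Q\|\pi)$. We claim that
\begin{equation}\label{eq:Delta}
\E\Delta\le\iota_k+\kappa_{k-1}.
\end{equation}
In this step all informations are conditional on $(u_{<k-1},D_1)$. Put $\bar u=u_{\ge k-1}$. The chain rule gives $\E\Delta\le\iota_k+I(\bar u;\Pi_{k-1}\mid D)$.

Let $O$ consist of $\bar u$ and the data of the remaining machines. Each reply is a function of the earlier replies and of only one of $D$ and $O$. Conditioning on such a reply cannot increase the information between $D$ and $O$. Therefore
\[
I(D;\bar u\mid\Pi_{k-1})\le I(D;O\mid\Pi_{k-1})\le I(D;O)=I(D;\bar u).
\]
By the chain rule, this implies $I(\bar u;\Pi_{k-1}\mid D)\le I(\bar u;\Pi_{k-1})=\kappa_{k-1}$. This proves \eqref{eq:Delta}.

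\emph{Step 4: a short message cannot describe many projections.} For $1\le J\le d$, consider $J$ values $v^i=(u_a^i)_{a\ge k}$ of $v$. Let $\mathcal G$ be the event that $\|\sum_{i\le J}u_a^i(u_a^i)'\|\le\ell$ for every $a\ge k$. Define
\[
H=\frac{I_{\mathcal G}}\ell\sum_{i=1}^J\varphi_{\cE,v^i}(D),\qquad \mathcal Z_{\cE,J}(D)=\int e^H\,d\pi^{\otimes J}.
\]
On $\mathcal G$, the covariance matrix of $(\bW v^1,\dots,\bW v^J)$ under $\mathbb G$ has norm at most $\ell$. For a fixed set $\cE$, Lemma \ref{lem:tools}(2) thus gives $\E_{R_u}\mathcal Z_{\cE,J}\le2^{J/\ell}\le2^d$.

Given $u$ and the data of all other machines, the transcript is determined by the replies of machine $j$. So $\cE$ ranges over at most $2^{KB}$ sets. Put $B'=(K+6)B$. We apply Markov's inequality under $R_u$, take a union bound over these sets and over $J$, and pass to $P_u$ by Cauchy--Schwarz and \eqref{eq:Lambda}. This gives
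\begin{equation}\label{eq:Z}
\pr\Big(\max_{J\le d}\mathcal Z_{\cE,J}(D)>e^{B'}\Big)\le\big(e^d\,d\,2^{KB+d}e^{-B'}\big)^{1/2}\le e^{-B}\le N^{-2}.
\end{equation}

The event in \eqref{eq:Z} is determined by $\mathcal V$. Fix $\mathcal V$ outside it, take $J=\lceil d/(1+\Delta)\rceil$, and draw $v^1,\dots,v^J$ independently from $Q$. By Lemma \ref{lem:sphere}(1), $J\|\E_Qu_au_a'\|\le5$. Lemma \ref{lem:tools}(3) then gives $Q^{\otimes J}(\mathcal G^c)\le N^{-2}$. Using $0\le\varphi\le2n$ and Lemma \ref{lem:tools}(1),
\[
\frac J\ell\big(\E_Q\varphi_{\cE,v}(D)-1\big)\le\E_{Q^{\otimes J}}H\le J\Delta+B'.
\]
Thus $\E_Q\varphi_{\cE,v}(D)\le1+\ell(1+B'/d)(1+\Delta)$. The exceptional event in \eqref{eq:Z} contributes at most $1$ to $\E\varphi_{\cE,v}(D)$. The proposition now follows from \eqref{eq:sum}, \eqref{eq:test} and \eqref{eq:Delta}.
\end{proof}

\subsection{Two families of distributions}

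Fix a Lipschitz density $\rho_0$ that is constant near $0$, satisfies $\rho_0(y)\ge c/(1+y^2)$, and has distribution function $F_0$ with $F_0(0)=\tau$. Let $\chi$ be the function in Lemma \ref{lem:chi}. Put $\sigma(z)=zI\{|z|\le\ell\}$, $\sigma_k=\sigma(Z_k)$ and $\varsigma=\E\sigma_k^2\in[1/2,1]$. For amplitudes $b_k$, define $m_k=\sum_{a\le k}b_a\sigma_a$ and $m_{-1}=0$. In both families, the conditional distribution function of $Y$ is
\begin{equation}\label{eq:model}
F(y\mid X)=F_0(y)+\sum_{k=0}^K\Psi_k(y).
\end{equation}

\emph{Family I.} Set $h_0=1$ and $b_0=\sqrt\gamma/\ell$. For $k\ge1$, set $h_k=b_{k-1}/\ell$ and $b_k=h_k^2/\ell^2$. Then $b_k\asymp x_k$, and $h_k\asymp x_{k-1}$ for $k\ge1$. Define
\[
\Psi_k(y)=-\rho_0(0)\,b_k\sigma_k\,\chi\Big(\frac{y-m_{k-1}}{h_k}\Big).
\]

\emph{Family II ($K\ge2$).} Only the last term changes. Take $h_K$ and $b_K$ with
\begin{equation}\label{eq:hK}
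\ell^2b_{K-1}\le h_K\le h_{K-1},\qquad b_K=b_{K-1}h_K/\ell^3,
\end{equation}
and define
\[
\Psi_K(y)=-\rho_0(0)\,b_K\sigma_K\,\chi\Big(\frac{y-m_{K-2}}{h_K}\Big)\Big\{1+\frac{\sigma_{K-1}(y-m_K)}{\varsigma b_{K-1}}\Big\}.
\]

Write $\psi_k=\partial_y\Psi_k$. The terms of Family I satisfy
\[
|\psi_k|+h_k|\partial_y\psi_k|\le C\frac{b_k|\sigma_k|}{h_k}\Big(1+\frac{|y-m_{k-1}|}{h_k}\Big)^{-4}.
\]
For the last term of Family II, put $z=y-m_{K-2}$. The factor in braces equals $(1-\sigma_{K-1}^2/\varsigma)+\sigma_{K-1}(z-b_K\sigma_K)/(\varsigma b_{K-1})$. Hence
\begin{equation}\label{eq:split}
\psi_K=(1-\sigma_{K-1}^2/\varsigma)\psi^{(1)}+\sigma_{K-1}\psi^{(2)},
\end{equation}
where $\psi^{(1)}$ and $\psi^{(2)}$ do not involve $Z_{K-1}$. By \eqref{eq:hK}, they are bounded by $Ch_K\ell^{-4}(1+|z|/h_K)^{-4}$ and $Ch_K\ell^{-2}(1+|z|/h_K)^{-4}$, respectively. Their derivatives satisfy the same bounds divided by $h_K$. Since $|m_k|\le2\ell b_0=o(1)$, both families satisfy
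\begin{gather}
|\psi_k|\le C\ell^{-1}(1+|y|)^{-4},\qquad |\partial_y\psi_k|\le C/\ell,\label{eq:sup}\\
\E\int\frac{\psi_0^2}{\rho_0}\le\frac{C\gamma}{\ell^2},\qquad \E\int\frac{\psi_k^2}{\rho_0}\le Ch_k^3\le\frac{C\gamma}{\ell^2}\quad(k\ge1).\label{eq:chisq}
\end{gather}

\emph{Membership in $\mathcal P$.} By \eqref{eq:sup}, the function \eqref{eq:model} has a Lipschitz density between $\rho_0/2$ and $3\rho_0/2$. At $y=m_K$, every argument of $\chi$ lies in $[-1,1]$, so $\Psi_k(m_K)=-\rho_0(0)b_k\sigma_k$ for all $k$. Also $F_0(m_K)=\tau+\rho_0(0)m_K$. Therefore $F(m_K\mid X)=\tau$ exactly.

Let $\theta^*$ have blocks $b_0u_0,\dots,b_Ku_K$ and zeros elsewhere. If we replace $Y$ by $Y+X'\theta^*-m_K$, we obtain a distribution in $\mathcal P$ with parameter $\theta^*$. This replacement changes the $N$ observations with probability at most $2N(K+1)e^{-\ell^2/2}=o(1)$. We may therefore work with \eqref{eq:model}.

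\emph{Labels.} The density of \eqref{eq:model} is the uniform mixture of the densities $\rho_0+(K+1)\psi_a$, $0\le a\le K$. We reveal the mixture label $a$ as part of each response, which can only help a protocol. Let $\mu$ be the product of $\rho_0$ and the uniform law on the labels. Then $q=1+(K+1)\psi_a/\rho_0$, and \eqref{eq:q} follows from \eqref{eq:sup} and \eqref{eq:chisq}.

\subsection{The information available to one machine}

\begin{lemma}\label{lem:iota}
We have $\iota_k\le1$ for $1\le k\le K$ in Family I, and for $1\le k<K$ in Family II. In Family II,
\[
\iota_K\le1+Cn^2h_{K-1}^3h_K^3/d.
\]
\end{lemma}

\begin{proof}
Condition on $u_{<k-1}$ and on the labels of the $2n$ observations, which are independent of $u$. Put $w=u_{k-1}$ and $v=u_{\ge k}$. List first the observations with labels below $k$. They are jointly independent of $v$.

Consider a later observation $\xi_i$, with label $a\ge k$. Let $Q_i$ be the posterior of $w$ given $(v,\xi_{<i})$, and let $\bar\psi$ be the average of $\psi_a$ over $w\sim Q_i$. The covariates of $\xi_i$ are independent of $(u,\xi_{<i})$. Given these covariates and $(v,\xi_{<i})$, its response has density $\rho_0+(K+1)\bar\psi$. Bounding the Kullback--Leibler divergence from $\rho_0$ by the chi-square divergence gives
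\begin{equation}\label{eq:incr}
I(v;\xi_i\mid\xi_{<i})\le(K+1)^2\,\E\int\bar\psi^2/\rho_0.
\end{equation}
It suffices to bound \eqref{eq:incr} and sum over $i$. Let $w^1,w^2$ be independent draws from $Q_i$.

\emph{All cases except $k=K$ in Family II.} We first show that
\begin{equation}\label{eq:far}
\pr(\|w^1-w^2\|\le1/2)\le e^{-d/8}.
\end{equation}
We may take $w^1$ to be the true $w$, and regard $w^2$ as a randomized function of $(v,\xi_{<i})$. If the responses were drawn from $\rho_0$, then $w^2$ would be independent of $w$. The probability would then be at most $e^{-3d/8}$, by Lemma \ref{lem:sphere}(2). By \eqref{eq:chisq}, the likelihood ratio with respect to this reference law has second moment at most $e^{Cp/\ell^2}\le e^{d/8}$. Cauchy--Schwarz gives \eqref{eq:far}.

In the present cases, $\psi_a(y)=\phi(y-b_{k-1}\sigma_{k-1})$ for a function $\phi$ that involves neither $w$ nor $W_{k-1}$. We have $\int\phi^2\le1$ by \eqref{eq:sup}. Since $h_a\le h_k$, Lemma \ref{lem:chi} shows that the Fourier transform $\hat\phi(\zeta)$ vanishes for $|\zeta|<1/(4h_k)=\ell/(4b_{k-1})$. By Plancherel's identity,
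\[
\E\int\bar\psi^2=\frac1{2\pi}\E\int|\hat\phi(\zeta)|^2\exp\big[\mathrm i\zeta b_{k-1}\{\sigma(W_{k-1}'w^1)-\sigma(W_{k-1}'w^2)\}\big]\,d\zeta.
\]
The mean of the exponential over $W_{k-1}$ has modulus at most
\[
\exp(-\zeta^2b_{k-1}^2\|w^1-w^2\|^2/2)+8e^{-\ell^2/2},
\]
where the last term accounts for the truncation in $\sigma$. With \eqref{eq:far}, we obtain
\[
\E\int\bar\psi^2\le e^{-\ell^2/128}+8e^{-\ell^2/2}+e^{-d/8}\le N^{-6}.
\]
By \eqref{eq:sup}, $\int(\bar\psi/\rho_0)^2\le C$. Cauchy--Schwarz now bounds \eqref{eq:incr} by $CN^{-3}$, and so $\iota_k\le1$.

\emph{The case $k=K$ in Family II.} Let $f$ be either $1-\sigma^2/\varsigma$ or $\sigma$. Under the standard normal law, $f$ has mean zero and bounded variance. Let $(\hat f_r)_{r\ge1}$ be its coefficients in the orthonormal Hermite basis. Then
\[
\E_{W_{K-1}}\Big(\int f(W_{K-1}'w)\,dQ_i(w)\Big)^2=\sum_{r\ge1}\hat f_r^2\,\E_{Q_i^{\otimes2}}\langle w^1,w^2\rangle^r\le C\|\E_{Q_i}ww'\|.
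\]
Indeed, the moment with $r=1$ is $\|\E_{Q_i}w\|^2$, and those with $r\ge2$ are at most $\operatorname{tr}\{(\E_{Q_i}ww')^2\}$. Both quantities are at most $\|\E_{Q_i}ww'\|$.

The two functions in \eqref{eq:split} satisfy $\int(\psi^{(r)})^2/\rho_0\le Ch_K^3$. By Lemma \ref{lem:sphere}(1), the right side of \eqref{eq:incr} is therefore at most
\[
Ch_K^3\{1+\E\KL(Q_i\|\pi)\}/d.
\]
Only the observations with labels $K-1$ and $K$ depend on $w$. By \eqref{eq:chisq} and $h_K\le h_{K-1}$,
\[
\E\KL(Q_i\|\pi)=I(w;\xi_{<i}\mid v)\le Cnh_{K-1}^3.
\]
Summing over $i$ and using $Cnh_K^3\le d$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

It suffices to prove the bound for each of the three terms of \eqref{eq:rate}.

\emph{The term $s$.} Take Gaussian errors with unit variance and $\tau$-quantile zero, and let the only nonzero block of $\theta^*$ be $csu_0$. The pooled data carry information at most $Nc^2s^2/2=c^2p/2$ about $u_0$. For small $c$, Lemma \ref{lem:sphere}(3) shows that the error exceeds $cs/2$ with probability at least $1/2$.

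\emph{The term $x_K$.} Use Family I. The assumptions on $B$ and $L$ give $M\le CL\ell^{\beta+1}$ and $(2M)^K=o(d)$. By Proposition \ref{prop:round} and Lemma \ref{lem:iota}, $1+\kappa_k\le(2M)^k$ for all $k\le K$. Together with \eqref{eq:chisq}, this yields
\begin{equation}\label{eq:final}
I(u_K;\hat\theta)\le I(u_K;D_1\mid u_{<K})+\kappa_K\le Cp/\ell^2+\kappa_K=o(d).
\end{equation}
Apply Lemma \ref{lem:sphere}(3) to block $K$ of $\hat\theta$, divided by $b_K$. The error exceeds $b_K/2\asymp x_K$ with probability $1-o(1)$ under the prior, and hence for some value of $u$.

\emph{The term $\nu x_{K-2}$.} By \eqref{eq:third}, we may assume $K\ge4$. Put
\[
h_K=\frac\nu{\ell^{\beta+1}h_{K-1}}.
\]
Recall that $h_{K-1}\asymp x_{K-2}$ and $b_{K-1}\asymp x_{K-2}^2$. If $h_K<\ell^2b_{K-1}$, then $\nu\lesssim x_{K-2}^3$, and so $\nu x_{K-2}\lesssim x_K$. If $h_K>h_{K-1}$, then $x_{K-2}^2\lesssim\nu$, and so $\nu x_{K-2}\lesssim\nu^{3/2}\le s$. Both cases are covered by the first two terms.

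Otherwise \eqref{eq:hK} holds, and we use Family II. Proposition \ref{prop:round}, Lemma \ref{lem:iota} and the identity $Ln^2\nu^3=p^2$ give
\[
\kappa_K\le(2M)^K+CMn^2h_{K-1}^3h_K^3/d\le o(d)+Cp^2\ell^{-2\beta-2}/d=o(d).
\]
Thus \eqref{eq:final} holds again. With probability $1-o(1)$, the error exceeds $b_K/2\asymp b_{K-1}h_K\asymp\nu x_{K-2}$. \qed

\section{Technical Lemmas}

The first lemma collects three published inequalities.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(1)] (Donsker--Varadhan.) For probability measures $Q,\pi$ and a bounded function $H$, we have $\E_QH\le\KL(Q\|\pi)+\log\E_\pi e^H$.
\item[(2)] (Gaussian Brascamp--Lieb inequality; see \cite[Theorem 1]{cdp}.) Let $V_1,\dots,V_J$ be jointly Gaussian vectors, each standard normal, whose joint covariance matrix has norm at most $x$. For nonnegative functions $f_i$, we have $\E\prod_if_i(V_i)^{1/x}\le\prod_i\{\E f_i(V_i)\}^{1/x}$.
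\item[(3)] (Matrix Chernoff bound; see \cite[Theorem 1.1]{tropp}.) Let $A_i$ be independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le1$ and $\|\sum_i\E A_i\|\le5$. Then $\pr(\|\sum_iA_i\|\ge x)\le d(5e/x)^x$ for $x\ge5e$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:sphere}
Let $\pi$ be the uniform law on the unit sphere of $\mathbb R^d$.
\begin{enumerate}
\item[(1)] Every law $Q$ on the sphere satisfies $\|\E_Qww'\|\le\min[1,\,4\{1+\KL(Q\|\pi)\}/d]$.
\item[(2)] Every ball of radius $1/2$ has $\pi$-measure at most $e^{-3d/8}$.
\item[(3)] If $w\sim\pi$, every estimator $\hat w$ satisfies $\pr(\|\hat w-w\|\le1/2)\le8\{I(w;\hat w)+\log2\}/(3d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $z$, the even moments of $\sqrt d\,z'w$ under $\pi$ are at most those of a standard normal variable. Hence $\E_\pi\exp\{d(z'w)^2/4\}\le\sqrt2$, and Lemma \ref{lem:tools}(1) gives the first claim. A ball of radius $1/2$ meets the sphere inside a cap $\{z'w\ge\sqrt3/2\}$. The bound $\pi(z'w\ge t)\le e^{-dt^2/2}$ \cite[Lemma 2.2]{ball} gives the second claim. The third is Fano's inequality: apply the data processing inequality to the event $\{\|\hat w-w\|\le1/2\}$, which has probability at most $e^{-3d/8}$ under the product of the marginals.
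\end{proof}

\begin{lemma}\label{lem:chi}
There is a real Schwartz function $\chi$ with $\chi=1$ on $[-1,1]$ such that the Fourier transforms of $\chi(y)$ and $y\chi(y)$ vanish on $(-1/4,1/4)$.
\end{lemma}

\begin{proof}
Let $\phi$ be smooth and even, with $I_{[-1,1]}\le\phi\le I_{[-2,2]}$. Let $\mathcal A$ be the Fourier multiplier with symbol $\phi(4\zeta)$. Its convolution kernel is a real Schwartz function bounded by $1/(2\pi)$. On bounded functions supported in $[-2,2]$, the map $f\mapsto\phi\cdot(1+\mathcal Af)$ is therefore a contraction in the supremum norm, with constant $2/\pi$. Its fixed point $f$ is smooth and compactly supported. Put $\chi=f-\mathcal Af$. Then $\chi=1$ on $[-1,1]$, and $\hat\chi(\zeta)=\{1-\phi(4\zeta)\}\hat f(\zeta)$ vanishes on $(-1/4,1/4)$ together with its derivative.
\end{proof}

\end{document}
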